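# Lifted Alternating Projections for Real Column-Wise Orthogonal CP Decomposition: Global Convergence under Uniqueness or Random Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Da Silva, Comon and de Almeida showed that alternating projections extract a component of a column-wise orthogonal tensor under two hypotheses: the unconstrained CP decomposition is unique, and the iterates reach the intersection of the two sets. For real tensors, we lift the projections to moment matrices of a chosen level $\ell$. Under uniqueness alone, the lifted method converges to the decomposition from every starting point once $\ell$ is large enough.

Our main result needs neither hypothesis. It concerns $I\times J\times K$ tensors whose two non-orthogonal factors have independent uniformly random directions. Fix $\delta\in(0,1)$, let $J$ be large, $J\le K\le J^{1/\delta}$, and let $\ell$ be even with $80/\delta\le\ell\le J^{1-\delta}$. With high probability the method is exact for up to $c_0\ell JK$ terms, where $c_0>0$ is an absolute constant. It converges linearly from every starting point, with a rate bound independent of the weights of the terms.

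*Keywords:* alternating projections, deflation, column-wise orthogonal tensor, moment matrix, global convergence, CP decomposition.

## 1. Introduction

Given two closed sets $\mathcal M$ and $\mathcal N$ in a Euclidean space, alternating projections look for a common point through the recursion

$$X^{(k+1)}=\pi_{\mathcal M}\pi_{\mathcal N}(X^{(k)}),\qquad k=0,1,\dots\tag{1}$$

For intersecting convex sets, the sequence converges to a common point from every start [2]. It may do so sublinearly, even for an affine space and the semidefinite cone [3]. For nonconvex manifolds, the theorems of [4, 5] give linear convergence, but only near the intersection.

In [1], da Silva, Comon and de Almeida apply (1) to a tensor with one semi-unitary factor. Their algorithm, CAPD, alternates between the row space of an unfolding and the rank-1 matrices, and then deflates. Their main result [1, Theorem 4.3] states that a component is extracted if the CP decomposition is essentially unique and the iterates converge to a point of the intersection. They study the second hypothesis locally, over the reals. The related subspace power methods [6, 7] converge from any start to a critical point, which need not be a component.

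We replace the two sets of [1] by convex sets of matrices of order at most $N=J^\ell K$. This makes convergence automatic. What must be proved is that the sets meet only at the desired point, and that the convergence is fast. We obtain two results over the real field.

- Under essential uniqueness alone, the lifted method recovers all components from every start, for every sufficiently large $\ell$ (Theorem 4.2).
- For random factor directions, in the range of dimensions given in the abstract, level $\ell$ is exact for $R\le c_0\ell JK$ terms. The error contracts by a factor $1-N^{-C}$ at each step, for all weights and all starts (Theorem 4.11).

Both results concern the lifted method. We make no global claim for the original CAPD iteration.

Section 2 states the problem and compares these results with earlier ones. Section 3 gives the algorithm, Section 4 proves its convergence, and Section 5 concludes.

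*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Projections and distances between matrices use the Frobenius norm $\|\cdot\|_F$. The pseudo-inverse is denoted by $^+$, and $\mathrm{Sym}_J$ is the space of symmetric $J\times J$ matrices. For vectors $b,u$, the traceless part of $(bu^{\mathsf T}+ub^{\mathsf T})/2$ is written $b\circ u$. Derivatives are denoted by $\mathsf d$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Column-wise orthogonal decompositions

Let $J,K\ge2$ and

$$\mathcal T=\sum_{i=1}^R\sqrt{\lambda_i}\;a_i\otimes b_i\otimes c_i\in\mathbb R^{I\times J\times K},\tag{2}$$

where the $a_i$ are orthonormal, the $b_i$ and $c_i$ are unit vectors, and the weights $\lambda_i$ are positive. The factor matrices are $\mathbf A,\mathbf B,\mathbf C$. Put $z_i=b_i\otimes c_i$. By orthogonality, the mode-1 unfolding $T$ satisfies

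$$T^{\mathsf T}T=\sum_i\lambda_iz_iz_i^{\mathsf T}.\tag{3}$$

We allow $R>JK$, so $R$ is the number of terms and may exceed the tensor rank. Recovering the decomposition means finding the triples $(\lambda_i,\pm b_i,\pm c_i)$, together with a semi-unitary $\mathbf A$ satisfying (2). The triples determine $\mathbf A$ when the $z_i$ are linearly independent, and cannot determine it otherwise.

Uniqueness conditions and algorithms that exploit the orthogonality appear in [8]. In [9], the authors prove convergence to critical points for the corresponding approximation problem.

For generic factors, the algebraic method of [10] finds the $z_i$ in their span in polynomial time when $R\le\frac12(J-1)(K-2)$ [11]. For $R\ge JK$ this span is the whole space. Then neither that method nor CAPD can identify a component.

The matrix (3) can also be read as a fourth-order tensor. The closest results for such tensors, in dimension $n$ and in random models different from ours, are the following.

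- Kivva and Potechin [12] prove that a semidefinite program is exact, with arbitrary weights, for up to $n^2/\mathrm{polylog}(n)$ terms having four independent random factors.
- Jha, Mazzali and Xu [13] recover $n^2\ell/\mathrm{polylog}(n)$ symmetric terms with random sign entries in time $n^{\tilde O(\ell)}$. Their theorem assumes equal weights and gives approximate recovery.

For $J=K=n$, Theorem 4.11 gives exactness with arbitrary weights for a number of terms up to order $n^{3-\delta}$, together with a linear rate for (1). Counting parameters in (3) shows that generic uniqueness requires $R(J+K-1)\le J(J+1)K(K+1)/4$, so $R=O(J^2K)$. Our range comes within a factor $O(J^\delta)$ of this limit.

## 3. Lifted alternating projections and deflation algorithm

Let $\mathcal S_m\subset(\mathbb R^J)^{\otimes m}$ be the space of symmetric tensors, and set $\mathcal E=\mathcal S_\ell\otimes\mathbb R^K$. For $x=(b,c)$ put $v(x)=b^{\otimes\ell}\otimes c$. We identify $f\in\mathcal E$ with the form $f(x)=\langle f,v(x)\rangle$ of bidegree $(\ell,1)$, and likewise in other degrees. Multiplication of forms is a symmetrized tensor product, so $\|fg\|\le\|f\|\|g\|$.

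Let $\mathcal H$ be the span of all matrices $v(x)v(x)^{\mathsf T}$. For $X\in\mathcal H$, there is a linear functional $L_X$ with $f^{\mathsf T}Xg=L_X(fg)$. Moreover, $X$ is invariant under transposition of its $K\times K$ factor. The partial trace $\tau$ over $\ell-1$ copies of $\mathbb R^J$ maps $v(x)v(x)^{\mathsf T}$ to $\|b\|^{2\ell-2}\,bb^{\mathsf T}\otimes cc^{\mathsf T}$.

In the space of symmetric matrices on $\mathcal E$, define

$$\mathcal M=\{X\in\mathcal H:\tau(X)=T^{\mathsf T}T\},\qquad\mathcal N=\{X:X\succeq0\}.$$

This is a real form of the symmetric extensions of Doherty, Parrilo and Spedalieri [14]. Write $x_i=(b_i,c_i)$, $y_i=b_i^{\otimes\ell}$ and $v_i=y_i\otimes c_i$. By (3),

$$X_*=\sum_i\lambda_iv_iv_i^{\mathsf T}\in\mathcal M\cap\mathcal N.$$

For a $K\times K$ matrix $F$, define $X[F]$ by extending $(B\otimes B')[F]=\langle B',F\rangle B$ linearly.

**Algorithm 1** (lifted CAPD). *Input:* $\mathcal T$, $R$, $\ell$ and any symmetric matrix $X$ on $\mathcal E$.

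1. Set $X^{(0)}=\pi_{\mathcal M}(X)$ and iterate (1).
2. Let $X$ be the last iterate, and draw a Gaussian vector $h\in\mathbb R^K$.
3. For $r=1,\dots,R$:
   - let $\Gamma$ be the pseudo-inverse square root of the best rank-$(R-r+1)$ approximation of $X[I]$;
   - let $o$ be the leading unit eigenvector of $\Gamma X[hh^{\mathsf T}]\Gamma$;
   - set $\hat\lambda_r=\|\Gamma^+o\|^2$, and let $\hat b_r$ be the leading left singular vector of $\Gamma^+o$, read as a $J\times J^{\ell-1}$ matrix;
   - let $\hat c_r$ be the leading unit eigenvector of $(\Gamma o\otimes I)^{\mathsf T}X(\Gamma o\otimes I)$;
   - subtract $\hat\lambda_r\,v(\hat b_r,\hat c_r)v(\hat b_r,\hat c_r)^{\mathsf T}$ from $X$.
4. Fit a semi-unitary $\hat{\mathbf A}$ to (2) by least squares. This is an orthogonal Procrustes problem.

**Remark 1.** An iteration consists of one eigendecomposition and one affine projection, and costs $N^{O(1)}$ operations. Step 3 is a whitened form of the classical eigenvector method [15].

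## 4. Convergence study

We first reduce recovery to the identity $\mathcal M\cap\mathcal N=\{X_*\}$. We then prove this identity under uniqueness, under a deterministic certificate condition, and for random factors. Throughout, $V=[v_1,\dots,v_R]$, and $\Pi$ is the orthogonal projector onto $\ker V^{\mathsf T}$, the space of forms in $\mathcal E$ that vanish at every $x_i$.

**Lemma 4.1.** *Suppose that the $y_i$ are linearly independent and that no two $c_i$ are collinear.*

*(i) For almost every $h$, steps 3 and 4 applied to $X_*$ recover the decomposition. Applied to $X$ near $X_*$, step 3 returns the triples with error $O(\|X-X_*\|_F)$, where the constant depends on the instance and on $h$.*

*(ii) If $\mathcal M\cap\mathcal N=\{X_*\}$, then every column-wise orthogonal decomposition of $\mathcal T$, of any length, has the same triples once terms with the same $\pm b\otimes c$ are merged.*

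*Proof.* We have $X_*[I]=\sum_i\lambda_iy_iy_i^{\mathsf T}$, so the vectors $o_i=\sqrt{\lambda_i}\,\Gamma y_i$ are orthonormal. Also

$$\Gamma X_*[hh^{\mathsf T}]\Gamma=\sum_i\langle h,c_i\rangle^2o_io_i^{\mathsf T},$$

and the coefficients are almost surely positive and distinct. Thus $o=\pm o_i$ for some $i$. It follows that $\Gamma^+o=\pm\sqrt{\lambda_i}y_i$ and $(\Gamma o\otimes I)^{\mathsf T}X_*(\Gamma o\otimes I)=c_ic_i^{\mathsf T}$. One term is removed exactly, and induction applies. The minimum in step 4 is then zero.

Each operation in step 3 uses an isolated group of eigenvalues or singular values. It is therefore smooth near $X_*$, up to signs. This proves (i).

Another decomposition gives a point of $\mathcal M\cap\mathcal N$, which must be $X_*$. Each of its lifted vectors then has the form $\sum_i\alpha_iy_i\otimes c_i$. As a matrix, this has rank 1 only if exactly one $\alpha_i$ is nonzero. Independence of the $v_i$ determines the merged weights. ∎

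### 4.1. Convergence under the uniqueness condition

The next proof adapts the real radical argument of Lasserre, Laurent and Rostalski [16].

**Theorem 4.2.** *Suppose that the real tensor (2) has rank $R$ and an essentially unique CP decomposition. For all sufficiently large $\ell$, the hypotheses of Lemma 4.1 hold, $\mathcal M\cap\mathcal N=\{X_*\}$, and (1) converges to $X_*$ from every starting point.*

*Proof.* The $z_i$ are independent because the rank is $R$. Every rank-1 element of their span is a multiple of some $z_i$. Otherwise, exchanging it for one of them would give a second decomposition, as in [1]. In particular, no two $b_i$ are collinear, and no two $c_i$ are collinear. The $y_i$ are therefore independent for $\ell\ge R$.

Write the condition $b\otimes c\in\operatorname{span}\{z_i\}$ as $\Phi(b)c=0$, with $\Phi$ linear in $b$. For a real unit vector $b$, the kernel of $\Phi(b)$ is $\mathbb Rc_i$ if $b=\pm b_i$, and is zero otherwise.

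Let $X\in\mathcal M\cap\mathcal N$. Extend $L_X$ to polynomials that are quadratic in $c$ and of degree at most $2\ell$ in $b$, by discarding odd parts and homogenizing even parts with powers of $\|b\|^2$. Then $L_X(f^2)\ge0$ for every $f$ that is linear in $c$ and of degree at most $\ell$ in $b$.

Call such an $f$ *null* if $L_X(f^2)=0$. Null polynomials form a vector space. Since $L_X(\|b\|^2f^2)=L_X(f^2)$, this space is closed under multiplication by coordinates of $b$, within the degree bound.

Let $\mathfrak n$ be the $\mathbb R[b]$-module of polynomials that are null for all large $\ell$ and all $X\in\mathcal M\cap\mathcal N$. By (3), it contains the entries of $\Phi(b)c$. Let $\mathfrak a$ be the ideal of all $p(b)$ such that $p(b)\langle e,c\rangle\in\mathfrak n$ for every $e\in\mathbb R^K$. It contains $\|b\|^2-1$ and, by Cramer's rule, the $K\times K$ minors of $\Phi$.

If $\sum_sp_s^2\in\mathfrak a$, then Cauchy–Schwarz gives $L_X(\sum_sp_s^2\langle e,c\rangle^2)=0$, so each $p_s$ lies in $\mathfrak a$. Thus $\mathfrak a$ is a real ideal. By the real Nullstellensatz [17, Theorem 4.1.4], it is the vanishing ideal of its real zeros. Hence it contains all polynomials that vanish at the points $\pm b_i$.

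The rows of $\Phi(\pm b_i)$ span $c_i^\perp$. By Lagrange interpolation, $\mathfrak n$ therefore contains the module of all $f$ that vanish at the points $(\pm b_i,c_i)$. Take a finite Gröbner basis of this module for a degree-compatible order. For large $\ell$ its elements are null, and hence so is every element of the module of degree at most $\ell$. Consequently $X\Pi=0$.

We may thus write $X=\sum_{i,j}\alpha_{ij}\,y_iy_j^{\mathsf T}\otimes c_ic_j^{\mathsf T}$. Invariance under transposition of the last factor forces $\alpha_{ij}=0$ for $i\ne j$. The constraint $\tau(X)=T^{\mathsf T}T$ gives $\alpha_{ii}=\lambda_i$. So the intersection is $\{X_*\}$, and convergence follows from convexity [2]. ∎

This theorem bounds neither the level nor the rate. The next two subsections bound both.

### 4.2. Convergence under a certificate condition

For a $J\times J$ matrix $F$, let $H_m(F)$ be the restriction to $\mathcal S_m$ of $\sum_{s=1}^mF^{(s)}$, where $F^{(s)}$ acts on the $s$-th factor. Extend this linearly by $H_m(F\otimes F')=H_m(F)\otimes F'$, and put $H=H_\ell/\ell$. Such operators are used in [18] to study extendibility of random states. We have $\|H_m(Q)\|\le m\|Q\|$ and $\langle H(Q),X\rangle=\langle Q,\tau(X)\rangle$.

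Let $\mathcal Z$ be the span of the matrices $F\otimes F'$ on $\mathcal S_\ell\otimes\mathbb R^K$ with both factors skew-symmetric. It is orthogonal to $\mathcal H$.

We view $Q\in\mathrm{Sym}_J\otimes\mathrm{Sym}_K$ as the function $Q(b,c)=(b\otimes c)^{\mathsf T}Q(b\otimes c)$. The diagonal blocks of its Hessian are $2(I\otimes c)^{\mathsf T}Q(I\otimes c)$ and $2(b\otimes I)^{\mathsf T}Q(b\otimes I)$. The mixed block is $4Q(b\otimes c)$, read as a $J\times K$ matrix.

Let $\mathcal Q$ be the tensor product of the traceless subspaces of $\mathrm{Sym}_J$ and $\mathrm{Sym}_K$, with the Frobenius inner product. Set

$$\varphi(b,c)=(b\circ b)\otimes(c\circ c),\qquad S_i=\mathsf d\varphi(x_i),\qquad S=[S_1,\dots,S_R],\qquad\bar x_i=(b_i,-c_i).$$

Then $S_i\bar x_i=0$, and $S_i^{\mathsf T}Q=\nabla Q(x_i)$ for $Q\in\mathcal Q$.

Finally, let $M_i=H_\ell(I-b_ib_i^{\mathsf T})$. Its eigenvalues are $0,\dots,\ell$, and its kernel is $\mathbb Ry_i$. The eigenspace for $m$ is isometric to the $m$-th symmetric power of $b_i^\perp$. If $F$ is supported on $b_i^\perp$, then $H_\ell(F)$ acts on this eigenspace as $H_m(F)$. Let $P_i$ and $\hat P_i$ be the spectral projectors for $M_i\le\ell/4$ and $M_i\le\ell/4+1$, respectively.

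**Definition 4.3.** Let $\ell\ge6$ be even, let $\eta=1/100$, and let $\kappa_0>0$ be a sufficiently small absolute constant. Put $\mu=\max_{i\ne j}|\langle b_i,b_j\rangle|$ and $\kappa=2^\ell\mu^{\ell/2-2}$. The points $x_i$ satisfy the *certificate condition* if

- **(A1)** $\kappa\le\kappa_0/(\ell R^3)$, and $|\langle c_i,c_j\rangle|\le1/2$ for $i\ne j$;
- **(A2)** $\|Sh\|_F\ge\|h\|$ whenever $h_i\perp\bar x_i$ for all $i$;

and there is a $Q\in\mathcal Q$ such that, with $U_i=Q-z_iz_i^{\mathsf T}$,

- **(A3)** $\nabla Q(x_i)=2x_i$ for all $i$;
- **(A4)** $\|\nabla^2U_i(x_i)\|\le\eta$ and $\|H_m(U_i)(I\otimes c_i)\|\le\eta\sqrt{m\ell}$ for all $i$ and $1\le m\le\ell$;
- **(A5)** $\|H(Q)-\sum_iH(b_ib_i^{\mathsf T})P_i\otimes c_ic_i^{\mathsf T}\|\le4/5$.

The weights do not appear in this condition.

We record a consequence of (A1). On the full tensor power, $\hat P_i$ is a sum of at most $2^\ell$ mutually orthogonal product projectors. Each has the factor $b_ib_i^{\mathsf T}$ in at least $3\ell/4-1$ positions. Two such sets of positions share at least $\ell/2-2$ elements. Hence $\|\hat P_i\hat P_j\|\le\kappa$ for $i\ne j$. Since $R\kappa\le1/2$, for all vectors $g_i\in\operatorname{range}(\hat P_i\otimes I)$ and all matrices $B_i$,

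$$\tfrac12\sum_i\|g_i\|^2\le\Big\|\sum_ig_i\Big\|^2\le2\sum_i\|g_i\|^2,\qquad\Big\|\sum_i(\hat P_i\otimes I)B_i(\hat P_i\otimes I)\Big\|\le2\max_i\|B_i\|.\tag{4}$$

The next lemma corrects a matrix by one that represents the zero polynomial, an idea used in [19, 12]. Here the correction acts on the whole range of $P_i$, because the spectral gap near $v_i$ is only of order $1/\ell$.

**Lemma 4.4.** *Under the certificate condition, there is a $G\in H(I-Q)+\mathcal Z$ with $GV=0$, $G\succeq\Pi/(80\ell)$ and $\|G\|\le5$.*

*Proof.* Put $W=I-Q$.

*Step 1: correction at one point.* Fix $i$ and omit this index. By (A3), $Wz=-Uz\in b^\perp\otimes c^\perp$. Write its singular value decomposition as $\sum_as_au_a\otimes w_a$. By (A4), $\max_as_a\le\eta$ and $\sum_as_a^2\le\eta^2\ell$. Define

$$\Delta=\sum_as_a(u_ab^{\mathsf T}-bu_a^{\mathsf T})\otimes(w_ac^{\mathsf T}-cw_a^{\mathsf T})=D_1+D_1^{\mathsf T}-D_2-D_2^{\mathsf T},$$

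where $D_1=\sum_as_au_ab^{\mathsf T}\otimes w_ac^{\mathsf T}$ and $D_2=\sum_as_abu_a^{\mathsf T}\otimes w_ac^{\mathsf T}$.

We have $\|D_2\|\le\eta$. Expand $H_\ell(D_1)^{\mathsf T}H_\ell(D_1)$ over pairs of positions. The $\ell$ equal pairs each have norm $\sum_as_a^2$, and the other pairs each have norm $\max_as_a^2$. Thus $\|H(D_1)\|\le\sqrt2\eta$, and $\|H(\Delta)\|\le5\eta$.

Let $\Pi_b=I-bb^{\mathsf T}$. The symmetry of $U$ in its first factor gives

$$(W-\Delta)(I\otimes c)=\Pi_b\otimes c+F'+F'',$$

$$F'=-(\Pi_b\otimes I)U(\Pi_b\otimes c),\qquad F''=2\sum_as_a\,bu_a^{\mathsf T}\otimes w_a.$$

For $\psi\in\mathcal S_\ell$ put $e(\psi)=\langle\psi,M\psi\rangle/\ell=\|\Pi_b^{(1)}\psi\|^2$. Since $F''b=0$, we have $\|H(F'')\psi\|\le2\eta\sqrt{e(\psi)}$. Also $H(F'')\psi\perp\psi\otimes c$, because $w_a\perp c$.

Applying the second bound of (A4) on each eigenspace of $M$ gives $\|H(F')\psi\|\le\eta\sqrt{e(\psi)}$. The first bound gives $|\langle\psi\otimes c,H(F')\psi\rangle|\le\eta\,e(\psi)$.

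Restore the index and set $Z_i=(\hat P_i\otimes I)H(\Delta_i)(\hat P_i\otimes I)\in\mathcal Z$. An operator $H(\cdot)$ changes the eigenvalue of $M_i$ by at most one. So, for $\psi_i\in\operatorname{range}P_i$,

$$(H(W)-Z_i)(\psi_i\otimes c_i)=\ell^{-1}M_i\psi_i\otimes c_i+f_i,\tag{5}$$

where

$$f_i\in\operatorname{range}(\hat P_i\otimes I),\qquad\|f_i\|\le3\eta\sqrt{e_i(\psi_i)},\qquad|\langle\psi_i\otimes c_i,f_i\rangle|\le\eta\,e_i(\psi_i).$$

*Step 2: positivity in codimension $R$.* Let $G_1=H(W)-\sum_iZ_i$. By (4) and (A5), $\|\sum_iZ_i\|\le10\eta$ and $\|G_1\|\le4$. Consider the vectors

$$\xi=\xi_0+\sum_i\psi_i\otimes c_i,\qquad\psi_i\in\operatorname{range}P_i\cap y_i^\perp,\qquad\xi_0\perp\sum_i\operatorname{range}P_i\otimes c_i.$$

By (4), they form a subspace of codimension $R$. Put $e=\sum_ie_i(\psi_i)$. Since $e_i(\psi_i)\ge\|\psi_i\|^2/\ell$, we have $\|\xi\|^2\le2\ell(\|\xi_0\|^2+e)$.

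The sum in (A5) annihilates $\xi_0$, so $\langle\xi_0,G_1\xi_0\rangle\ge\|\xi_0\|^2/10$. Use (4) and (5) for the remaining terms, and bound those involving two distinct indices by $\|\hat P_i\hat P_j\|\le\kappa$. This gives

$$\langle\xi,G_1\xi\rangle\ge\tfrac1{10}\|\xi_0\|^2-6\sqrt2\,\eta\|\xi_0\|\sqrt e+(1-\eta)e-CR^2\kappa\|\xi\|^2\ge\Big(\frac1{40\ell}-CR^2\kappa\Big)\|\xi\|^2.$$

*Step 3: exact kernel.* Taking $\psi_i=y_i$ in (5), we get $\rho_i:=G_1v_i=-\sum_{j\ne i}Z_jv_i$. Thus $\|\rho_i\|\le R\kappa$ and $\rho_i\in y_i^\perp\otimes c_i^\perp$.

Let $y_j^*$ be the dual basis of the $y_j$ in their span. By (4), $\|y_j^*\|\le\sqrt2$. Expand

$$\rho_i=\sum_{j\ne i}y_j^*\otimes\rho_{ji}+\sum_ap_{ia}\otimes w_{ia},$$

with $p_{ia}$ orthogonal to all $y_j$, and $\rho_{ji},w_{ia}\perp c_i$. Symmetry of $G_1$ gives $\langle\rho_{ji},c_j\rangle=\langle\rho_{ij},c_i\rangle$.

For $i<j$, these are exactly the compatibility conditions for a skew matrix $\Omega_{ji}$ with $\Omega_{ji}c_i=\rho_{ji}$ and $\Omega_{ji}c_j=-\rho_{ij}$. Since $|\langle c_i,c_j\rangle|\le1/2$, we can take $\|\Omega_{ji}\|\le CR\kappa$. The matrix

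$$Z=\sum_{i<j}(y_j^*y_i^{*\mathsf T}-y_i^*y_j^{*\mathsf T})\otimes\Omega_{ji}+\sum_{i,a}(p_{ia}y_i^{*\mathsf T}-y_i^*p_{ia}^{\mathsf T})\otimes(w_{ia}c_i^{\mathsf T}-c_iw_{ia}^{\mathsf T})$$

lies in $\mathcal Z$, satisfies $Zv_i=\rho_i$, and has norm at most $CR^3\kappa$.

Set $G=G_1-Z$, so that $GV=0$. For small $\kappa_0$, Step 2 and the min-max principle show that at most $R$ eigenvalues of $G$ are below $1/(80\ell)$. The range of $V$ accounts for all of them. ∎

**Lemma 4.5.** *Under the certificate condition, $\|X-X_*\|_F\le N^C\operatorname{dist}(X,\mathcal N)$ for every $X\in\mathcal M$.*

*Proof.* Put $D=X-X_*$, so that $D\in\mathcal H$ and $\tau(D)=0$. Call a quantity *small* if its norm is at most $N^C\operatorname{dist}(X,\mathcal N)$. Note that $R,\ell\le N$.

Split $X=X_+-X_-$ into its positive and negative parts. Then $\|X_-\|_F=\operatorname{dist}(X,\mathcal N)$. The matrix $G$ of Lemma 4.4 satisfies $\langle G,X\rangle=\langle G,X_*\rangle=0$. Therefore

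$$\operatorname{tr}(\Pi X_+\Pi)\le80\ell\langle G,X_+\rangle=80\ell\langle G,X_-\rangle.$$

Hence $\Pi D\Pi=\Pi X\Pi$ is small.

Since $R\mu^{\ell/2}\le1/2$, there are forms $q_i(b)$ of degree $\ell/2$ with $q_i(b_j)=\delta_{ij}$ and $\|q_i\|\le\sqrt2$. Put $\omega_i=q_i(b)^2\langle c_i,c\rangle\in\mathcal E$.

Suppose that $g\in\mathcal E$ and $\nabla g(x_i)=0$. Expand $g$ in orthonormal coordinates whose first axes are $b_i$ and $c_i$. Its coefficients have absolute sum at most $\sqrt N\|g\|$. Each monomial that occurs has at least two factors vanishing at $x_i$. It can thus be written as $g'(b)g''(b,c)$, where both monomials have degree $\ell/2$ in $b$ and vanish at $x_i$. Now

$$\omega_i\,g'g''=\big(q_ig'\langle c_i,c\rangle\big)\big(q_ig''\big),$$

and both factors on the right vanish at every $x_j$. It follows that

$$|\omega_i^{\mathsf T}Dg|=|L_D(\omega_ig)|\le2\sqrt N\,\|\Pi D\Pi\|\,\|g\|.$$

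These $g$ form the orthogonal complement of $\operatorname{range}\mathsf dv(x_i)$. So $D\omega_i$ lies in that range, up to a small error. Taking $g=\omega_j$ shows also that $\omega_i^{\mathsf T}D\omega_j$ is small for $j\ne i$.

Let $\Omega=[\omega_1,\dots,\omega_R]$. Since $V^{\mathsf T}\Omega=I$, the range of $I-\Omega V^{\mathsf T}$ lies in that of $\Pi$. Thus $(I-V\Omega^{\mathsf T})D(I-\Omega V^{\mathsf T})$ is small. Expanding this product gives, up to a small error,

$$D=\sum_i(v_it_i^{\mathsf T}+t_iv_i^{\mathsf T}),\qquad t_i=\mathsf dv(x_i)h_i.$$

Because $\mathsf dv(x_i)$ annihilates $(b_i,-\ell c_i)$, we may take $h_i\perp\bar x_i$.

Apply $\tau$ and project onto $\mathcal Q$. The left side becomes zero. The right side becomes $S\tilde h$, where

$$\tilde h_i=h_i+\tfrac{\ell-1}4\langle x_i,h_i\rangle x_i\perp\bar x_i.$$

By (A2), $\tilde h$ is small. Since $\|h\|\le\|\tilde h\|$, so are $h$ and $D$. ∎

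**Theorem 4.6.** *Under the certificate condition, the hypotheses of Lemma 4.1 hold and $\mathcal M\cap\mathcal N=\{X_*\}$. For all positive weights and every starting point,*

$$\|X^{(k)}-X_*\|_F\le(1-N^{-C})^k\,\|X^{(0)}-X_*\|_F.\tag{6}$$

*Proof.* The first claims follow from (A1) and Lemma 4.5. For $X\in\mathcal M$, convexity gives

$$\|\pi_{\mathcal M}\pi_{\mathcal N}X-X_*\|_F^2\le\|\pi_{\mathcal N}X-X_*\|_F^2\le\|X-X_*\|_F^2-\operatorname{dist}(X,\mathcal N)^2.$$

Lemma 4.5 now yields (6). ∎

### 4.3. Convergence for random factors

Fix $\delta\in(0,1)$, and let $c_0\in(0,1)$ be a small absolute constant. In this subsection the $b_i$ and $c_i$ are independent and uniform on their unit spheres, and

$$J\le K\le J^{1/\delta},\qquad\ell\text{ is even},\qquad80/\delta\le\ell\le J^{1-\delta},\qquad R\le c_0\ell JK.\tag{7}$$

Asymptotic notation refers to $J\to\infty$, uniformly under (7). Put $\varepsilon=J^{-\delta/2}$, so that $R/(J^2K)\le\varepsilon^2$ and $J^{-1/2}\le\varepsilon$.

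We write $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. The relation $Y\prec\zeta$ means that $\|Y\|_{L^q}=O(J^a\zeta)$ for all fixed $a>0$ and $q\ge1$. It is preserved by products and by maxima over polynomially many indices. An event is *overwhelming* if it fails with probability $O(J^{-q})$ for every fixed $q$.

We use three standard inequalities.

**Matrix Rosenthal inequalities** [20, Theorem A.1, with symmetrization]. For independent symmetric matrices $Y_j$ of order $d$, and $q\ge2$,

$$\Big\|\sum Y_j\Big\|_{L^q}\le C\Big\|\sum\mathbb EY_j\Big\|+C(q+\log d)\big\|\max_j\|Y_j\|\big\|_{L^q}\quad\text{if }Y_j\succeq0,\tag{8}$$

$$\Big\|\sum Y_j\Big\|_{L^q}\le C(q+\log d)\Big(\Big\|\sum\mathbb EY_j^2\Big\|^{1/2}+\big\|\max_j\|Y_j\|\big\|_{L^q}\Big)\quad\text{if }\mathbb EY_j=0.\tag{9}$$

**Gaussian singular values** [21, Theorem II.13]. For independent standard Gaussian vectors $g_j\in\mathbb R^K$, with probability at least $1-2e^{-t^2/2}$,

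$$\Big\|\sum_{j\le n}(g_jg_j^{\mathsf T}-I)\Big\|\le(\sqrt K+t)^2+2\sqrt n(\sqrt K+t).\tag{10}$$

**The Maurey–Pisier inequality** [22, Theorem 2.2]. Let $\gamma,\gamma'$ be independent copies of a centered Gaussian vector. If $F$ is locally Lipschitz, with values in a finite-dimensional normed space, and $\mathbb EF(\gamma)=0$, then

$$\|F(\gamma)\|_{L^q}\le\tfrac\pi2\|\mathsf dF(\gamma)\gamma'\|_{L^q}.\tag{11}$$

Its proof integrates along the arc $\gamma\sin t+\gamma'\cos t$. It therefore also applies to smooth functions of the normalized columns of a Gaussian matrix, since almost surely no column vanishes on that arc.

Our first lemma combines operator moment bounds of the kind found in [23, 24] with comparison to a smaller Gaussian model, as in [25].

**Lemma 4.7.** *Let $B_j$ be fixed symmetric matrices of order $d\le J^\ell$, with $\|B_j\|\le\beta$ and $\|\sum_jB_j^2\|\le\sigma^2K$. Put $Y=\sum_jB_j\otimes(c_j\circ c_j)$ and $p=\lceil J^{1-\delta/2}\rceil$. For every fixed unit vector $e$,*

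$$\|Y\|_{L^{2p}}\le(1+o(1))\beta+C\sigma,\qquad\|Y(I\otimes e)\|_{L^{2p}}\le o(\beta)+C\sigma.$$

*Proof.* We may assume $\beta,\sigma>0$. Let $n=\lceil\sigma^2K/\beta^2\rceil$, and define

$$Y_g=\sum_jB_j\otimes(g_jg_j^{\mathsf T}-I),\qquad Y'=\sum_{j\le n}(g_jg_j^{\mathsf T}-I).$$

For $P=I$ or $P=ee^{\mathsf T}$, we claim that

$$\mathbb E\operatorname{tr}\big(Y_g(I\otimes P)Y_g\big)^p\le d\,\beta^{2p}\,\mathbb E\operatorname{tr}(Y'PY')^p.\tag{12}$$

Expand both sides by Wick's formula. Centering excludes pairs within one factor $g_jg_j^{\mathsf T}$. Each remaining pairing has a nonnegative weight, which is a product of traces of $P$ and $I$ and is the same on both sides. The pairing forces the indices $j_1,\dots,j_{2p}$ to be constant on the blocks of a partition without singletons. If there are $s$ blocks, the index sum for $Y'$ equals $n^s$.

The index sum for $Y_g$ is $\operatorname{tr}\sum B_{j_1}\cdots B_{j_{2p}}$. Attach an auxiliary space $\mathbb R^R$ to each block. The sum then factors into $2p$ operators:

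- the row $\sum_jB_j\otimes e_j^{\mathsf T}$ at the first position of a block;
- the column $\sum_jB_j\otimes e_j$ at its last position;
- the diagonal $\sum_jB_j\otimes e_je_j^{\mathsf T}$ at its other positions.

Each operator acts as the identity on the auxiliary spaces of the other unfinished blocks. Rows and columns have norm at most $\sqrt n\beta$, and diagonals at most $\beta$. The trace is thus at most $d\beta^{2p}n^s$, which proves (12).

Now $(dK)^{1/2p}=1+o(1)$ and $p=o(K)$. By (10), $\|Y'\|_{L^{2p}}\le(1+o(1))(K+2\sqrt{nK})$. Also $\|Y'e\|\le|\chi_n^2-n|+\chi_n\chi_{K-1}$, with independent chi variables. Hence $\|Y'e\|_{L^{2p}}\le C(\sqrt{nK}+\sqrt{pK})$. By (12), both asserted bounds hold for $Y_g/K$.

Replacing $g_jg_j^{\mathsf T}-I$ by $g_j\circ g_j$ subtracts

$$\Big(\frac1K\sum_{t=1}^K(I\otimes e_t)^{\mathsf T}Y_g(I\otimes e_t)\Big)\otimes I,$$

which is controlled by the second bound. Finally, take $c_j=g_j/\|g_j\|$. Then $\mathbb E[g_j\circ g_j\mid c_j]=K\,c_j\circ c_j$, and Jensen's inequality completes the proof. ∎

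Define

$$Q_0=\sum_j\varphi(x_j),\qquad Q^{(i)}=Q_0-\varphi(x_i),\qquad\nu(Q)=\max_{1\le m\le\ell}\frac{\|H_m(Q)\|}{\sqrt{m\ell}}.$$

For unit $b,c$ we have $|Q(b,c)|\le\|H(Q)\|\le\nu(Q)\le\|Q\|$. By polarization,

$$\|\nabla^2Q(x_i)\|\le C\nu(Q).\tag{13}$$

**Lemma 4.8.** *(i) On an overwhelming event, for all $i$ and $m\le\ell$,*

$$\|H_m(Q^{(i)})(I\otimes c_i)\|\le C\sqrt{c_0m\ell},\qquad\Big\|\sum_jH(b_j\circ b_j)(I-P_j)\otimes(c_j\circ c_j)\Big\|\le0.76+C\sqrt{c_0}.$$

*Moreover, $\nu(Q_0)\prec1$.*

*(ii) $\|S\|\prec1$, and the off-diagonal block part $O$ of $S^{\mathsf T}S$ satisfies $\|O\|\prec\varepsilon$.*

*(iii) $\|\nabla^2Q^{(i)}(x_i)\|\prec\varepsilon$.*

*Proof.* (i) By rotation invariance, the covariance of $b_j\circ b_j$ is at most $C/J^2$ times the identity. Therefore

$$\mathbb E\,H_m(b_j\circ b_j)^2\preceq\frac C{J^2}\sum_{s,t=1}^JH_m(e_se_t^{\mathsf T})^{\mathsf T}H_m(e_se_t^{\mathsf T})=\frac{Cm(J+m-1)}{J^2}I.$$

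In the last identity, equal positions contribute $JI$. Distinct positions contribute a swap, which is the identity on $\mathcal S_m$.

Apply (8) with $q=p$, followed by Markov's inequality. On an overwhelming event,

$$\Big\|\sum_jH_m(b_j\circ b_j)^2\Big\|\le CRm/J+o(m^2K)\le Cc_0m\ell K\qquad(1\le m\le\ell).$$

Condition on $\mathbf B$ and apply Lemma 4.7 with $B_j=H_m(b_j\circ b_j)$ and $\beta=m$. Omitting $j=i$ and conditioning on $e=c_i$ gives the first bound. Keeping all terms gives $\nu(Q_0)\le C$ on an overwhelming event. Since always $\nu(Q_0)\le R$, it follows that $\nu(Q_0)\prec1$.

For the second bound, note that $H(b_j\circ b_j)=(1-1/J)I-M_j/\ell$. So we may take $B_j=H(b_j\circ b_j)(I-P_j)$, with $\beta=3/4$ and $\sigma^2=Cc_0$. In each application, Markov's inequality with the factor $1.001$ fails with probability at most $1.001^{-2p}$.

(ii) The space $\mathcal Q$ is irreducible under $\mathrm O(J)\times\mathrm O(K)$. Hence $\mathbb ES_jS_j^{\mathsf T}$ and the covariance of $\varphi(x_j)$ are scalar on $\mathcal Q$. Since $\|S_j\|\le C$, taking traces gives

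$$R\,\|\mathbb ES_jS_j^{\mathsf T}\|\le C\varepsilon^2,\qquad\mathbb E\langle\varphi(x_j),F\rangle^2\le\frac{C\|F\|_F^2}{J^2K^2}.\tag{14}$$

Now (8) yields $\|S\|\prec1$.

For $i\ne j$, the vectors $(b_j\circ b_j)b_i$ and $(c_j\circ c_j)c_i$ have norm $\prec J^{-1/2}$. Each block of $S_i^{\mathsf T}S_j$ contains such a factor, possibly with $i$ and $j$ exchanged. Thus $\|S_i^{\mathsf T}S_j\|\prec\varepsilon$.

Fix a set $\mathcal J$ of indices, and let $S'$ consist of the blocks $S_j$ with $j\notin\mathcal J$. For $i\in\mathcal J$, condition on $x_i$ and apply (8). This gives

$$\|S_i^{\mathsf T}S'\|^2=\Big\|\sum_{j\notin\mathcal J}S_i^{\mathsf T}S_jS_j^{\mathsf T}S_i\Big\|\prec\varepsilon^2.$$

Conditioning on $S'$ and applying (8) again gives $\|\sum_{i\in\mathcal J}S'^{\mathsf T}S_iS_i^{\mathsf T}S'\|\prec\varepsilon^2$. So the $\mathcal J\times\mathcal J^c$ part of $O$ has norm $\prec\varepsilon$, uniformly in $\mathcal J$. The matrix $O$ is four times the average of these parts over all $\mathcal J$, which proves (ii).

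(iii) Given $x_i$, this Hessian is a sum of independent centered matrices. Each has norm $\prec J^{-1/2}$, because each of its blocks contains one of the factors just considered. The map $Q\mapsto\nabla^2Q(x_i)$ is bounded by an absolute constant in Frobenius norms. By (14), the matrix variance of the sum is at most $CR(J+K)/(J^2K^2)\le C\varepsilon^2$. Apply (9). ∎

It remains to correct $Q_0$ so that (A3) holds exactly. The correction depends on all the points, and the next lemma handles this dependence.

For a smooth function $w$ of $(x_1,\dots,x_R)$, let $\Lambda(w)$ be the operator norm of its derivative along the product of spheres. The domain and the target carry their Euclidean norms.

**Lemma 4.9.** *Let $w=(w_1,\dots,w_R)\in\mathbb R^{K\times R}$ be smooth, with $\Lambda(w)\prec\varepsilon$ and $w(\mathbf B,\Xi\mathbf C)=\Xi\,w(\mathbf B,\mathbf C)$ for all $\Xi\in\mathrm O(K)$. Let $\mathcal A_j$ be linear maps into a finite-dimensional normed space, depending only on $\mathbf B$. Then*

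$$\sum_j\mathcal A_jc_j\prec1\ \Longrightarrow\ \sum_j\mathcal A_jw_j\prec\varepsilon,$$

$$\sum_j\mathcal A_j(c_j\circ c_j)\prec1\ \Longrightarrow\ \sum_j\mathcal A_j(c_j\circ w_j)\prec\varepsilon.$$

*The same holds with the two factors exchanged.*

*Proof.* Condition on $\mathbf B$. Write $c_j=\gamma_j/\|\gamma_j\|$, with $\gamma_j$ Gaussian of covariance $I/K$, and put $\theta=\max_j(\|\gamma_j\|+\|\gamma_j\|^{-1})\prec1$. As functions of $\gamma$, the tuples $c$ and $w$ have derivatives of norm at most $\theta$ and $\theta\Lambda(w)$.

Equivariance gives $\mathbb Ew_j=0$. It also gives $\mathbb E(c_j\circ w_j)=0$, since this mean is both scalar and traceless.

A square matrix of norm at most one is an average of orthogonal matrices. Hence, for fixed linear maps $\mathcal A$ and $L$ with $L$ square,

$$\|\mathcal AL\gamma'\|_{L^q}\le\|L\|\,\|\mathcal A\gamma'\|_{L^q}.\tag{15}$$

Combining (11) and (15), we get

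$$\|\mathcal Aw\|_{L^q}\le C\|\theta\Lambda(w)\|_{L^q}\|\mathcal A\gamma\|_{L^q},\qquad\|\mathcal Ac\|_{L^q}\le C\|\theta\|_{L^q}\|\mathcal A\gamma\|_{L^q}.\tag{16}$$

Next let $\mathcal B(c,w)=\sum_j\mathcal A_j(c_j\circ w_j)$. Apply (11), the product rule, (15) and Cauchy–Schwarz. Then apply (16) conditionally on $\gamma'$. This gives

$$\begin{aligned}\|\mathcal B(c,w)\|_{L^q}&\le C\|\theta\|_{L^{2q}}\|\mathcal B(\gamma',w)\|_{L^{2q}}+C\|\theta\Lambda(w)\|_{L^{2q}}\|\mathcal B(c,\gamma')\|_{L^{2q}}\\&\le C\|\theta\|_{L^{2q}}\|\theta\Lambda(w)\|_{L^{2q}}\|\mathcal B(\gamma,\gamma')\|_{L^{2q}}.\end{aligned}$$

Polarization with $(\gamma\pm\gamma')/\sqrt2$ bounds the last factor by $\|\mathcal B(\gamma,\gamma)\|_{L^{2q}}$.

For independent centered vectors $\xi_j$ and fixed scalars $t_j\in[0,t]$, convexity and Jensen's inequality give $\|\sum_jt_j\xi_j\|_{L^q}\le t\|\sum_j\xi_j\|_{L^q}$. Conditioning on the lengths of the $\gamma_j$, we obtain

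$$\|\mathcal A\gamma\|_{L^q}\le\|\theta\|_{L^q}\|\mathcal Ac\|_{L^q},\qquad\|\mathcal B(\gamma,\gamma)\|_{L^q}\le\|\theta^2\|_{L^q}\|\mathcal B(c,c)\|_{L^q}.$$

Integrating over $\mathbf B$ with Hölder's inequality proves both implications. ∎

**Proposition 4.10.** *On an overwhelming event, there is a $Q_1\in\mathcal Q$ with $\nu(Q_1)=o(1)$ such that $Q_0+Q_1$ satisfies (A3).*

*Proof.* Since $S_i(u,w)=2(b_i\circ u)\otimes(c_i\circ c_i)+2(b_i\circ b_i)\otimes(c_i\circ w)$, direct calculation gives

$$S_i^{\mathsf T}S_i=2I+3x_ix_i^{\mathsf T}-\bar x_i\bar x_i^{\mathsf T}+O(1/J)\tag{17}$$

in operator norm. Let $\Theta$ be block diagonal, with blocks $\frac12I-\frac3{16}x_ix_i^{\mathsf T}$, and set

$$E=I-S^{\mathsf T}S\Theta-\tfrac12\operatorname{diag}(\bar x_i\bar x_i^{\mathsf T}).$$

By (17) and Lemma 4.8(ii), $\|E\|\prec\varepsilon$.

Define $r_i^{(0)}=2x_i-S_i^{\mathsf T}Q_0$ and $r^{(s)}=E^sr^{(0)}$. By induction, $r_i^{(s)}\perp\bar x_i$ and

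$$r^{(s+1)}=r^{(s)}-S^{\mathsf T}S\Theta r^{(s)}.\tag{18}$$

When $\|E\|<1$, the series $Q_1=\sum_{s\ge0}S\Theta r^{(s)}$ converges and $S^{\mathsf T}Q_1=r^{(0)}$. This is (A3).

We claim that, for each fixed $s$,

$$\Lambda(r^{(s)})\prec\varepsilon\qquad\text{and}\qquad\nu(S\Theta r^{(s)})\prec\varepsilon.\tag{19}$$

All the functions involved are polynomial and equivariant under $\mathrm O(J)\times\mathrm O(K)$.

For $s=0$, we have $S_i^{\mathsf T}\varphi(x_i)=2(1-1/J)(1-1/K)x_i$. Hence, along the spheres,

$$\mathsf dr^{(0)}=-O-\operatorname{diag}\big(\nabla^2Q^{(i)}(x_i)\big)$$

up to a term of norm at most $C/J$. Lemma 4.8 gives $\Lambda(r^{(0)})\prec\varepsilon$.

Suppose that $r=r^{(s)}$ satisfies $\Lambda(r)\prec\varepsilon$. Lemma 4.9, applied to a single column in each factor, gives $\max_i\|r_i\|\prec\varepsilon$. Thus $t=\Theta r$, with blocks $t_j=(u_j,w_j)$, satisfies $\Lambda(t)\prec\varepsilon$.

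Apply Lemma 4.9 in the norm $\nu$ to each of the two sums in

$$St=2\sum_j(b_j\circ u_j)\otimes(c_j\circ c_j)+2\sum_j(b_j\circ b_j)\otimes(c_j\circ w_j).$$

Since $\nu(Q_0)\prec1$, we get $\nu(St)\prec\varepsilon$.

It remains to bound the derivative of $S^{\mathsf T}St$ in a direction $h$. This derivative is

$$(\mathsf dS[h])^{\mathsf T}St+S^{\mathsf T}(\mathsf dS[h])t+S^{\mathsf T}S\,\mathsf dt[h].$$

As an operator on $h$, the first term is block diagonal, with blocks $\nabla^2(St)(x_i)$. Its norm is $\prec\varepsilon$ by (13). The third term has norm at most $\|S\|^2\Lambda(t)\prec\varepsilon$.

For the second term, write $h_j=(h_j',h_j'')$. The part of $(\mathsf dS[h])t$ that contains $w$ is

$$4\sum_j(b_j\circ h_j')\otimes(c_j\circ w_j)+2\sum_j(b_j\circ b_j)\otimes(h_j''\circ w_j).$$

If $w$ is replaced by $c$, these sums become $2S(h',0)$ and $S(0,h'')$, whose operator norms are $\prec1$. Lemma 4.9, in the operator norm, shows that both sums are $\prec\varepsilon$. The part that contains $u$ is treated in the same way. By (18), $\Lambda(r^{(s+1)})\prec\varepsilon$, which proves (19).

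Take $s_0=\lceil7/\delta^2\rceil$. By (19), on an overwhelming event the first $s_0$ terms of $Q_1$ have total $\nu$-norm $o(1)$. On an overwhelming event we also have $\|E\|\le\sqrt\varepsilon$, $\|S\|\le C$ and $\|r^{(0)}\|\le\sqrt R$. Since $R\le J^{3/\delta}$, the remaining terms have total Frobenius norm at most $C\varepsilon^{s_0/2}\sqrt R=o(1)$. ∎

We can now prove the main result.

**Theorem 4.11.** *There are absolute constants $c_0,C>0$ with the following property. Fix $\delta\in(0,1)$, let $J\ge J_0(\delta)$, and assume (7). Let the $b_i\in\mathbb R^J$ and $c_i\in\mathbb R^K$ be independent uniform unit vectors. With probability at least $1-J^{-10}$, the following hold simultaneously for all positive weights, all semi-unitary $\mathbf A$ and all starting points.*

*(i) $\mathcal M\cap\mathcal N=\{X_*\}$, and the triples $(\lambda_i,\pm b_i,\pm c_i)$ are unique in the sense of Lemma 4.1(ii).*

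*(ii) The alternating projections satisfy*

$$\|X^{(k)}-X_*\|_F\le\big(1-(J^\ell K)^{-C}\big)^k\,\|X^{(0)}-X_*\|_F.$$

*(iii) For almost every $h$, deflation of the limit recovers all $R$ triples exactly, and step 4 returns an exact decomposition of $\mathcal T$.*

*Proof.* We verify the certificate condition on an overwhelming event.

By concentration on the sphere, all inner products $\langle b_i,b_j\rangle$ and $\langle c_i,c_j\rangle$ with $i\ne j$ have modulus at most $J^{-1/3}$. For large $J$, this gives $\kappa\le J^{2/3-\ell/7}$. Since $\ell R^3\le J^{1+9/\delta}$ and $\ell\ge80/\delta$, condition (A1) follows. Condition (A2) follows from (17) and Lemma 4.8(ii).

Take $Q=Q_0+Q_1$ from Proposition 4.10, so that (A3) holds. We have $\|\varphi(x_i)-z_iz_i^{\mathsf T}\|\le3/J$, and hence $\nu(U_i-Q^{(i)})=o(1)$. Lemma 4.8(i), Lemma 4.8(iii) and (13) give (A4) when $c_0$ is small.

The matrix in (A5) is the sum of three terms: the second matrix in Lemma 4.8(i), the matrix $H(Q_1)$, and

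$$\sum_i(P_i\otimes I)\,H\big(\varphi(x_i)-z_iz_i^{\mathsf T}\big)\,(P_i\otimes I).$$

By (4), the last term has norm at most $6/J$. The total is at most $0.76+C\sqrt{c_0}+o(1)$, which gives (A5).

This event depends only on the points $x_i$. Theorem 4.6 and Lemma 4.1 complete the proof. ∎

**Corollary 4.12.** *Fix $\alpha>0$ and $\delta\in(0,1)$. In the same random model, let $J$ be large, $J\le K\le J^{1/\delta}$ and $R\le\alpha JK$. With probability at least $1-J^{-10}$, a level depending only on $\alpha$ and $\delta$ is exact for all weights. The error $\|X^{(k)}-X_*\|_F$ is reduced by a factor $\zeta\le1/2$ in $\mathrm{poly}(J)\log(1/\zeta)$ iterations, each of polynomial cost. The polynomials depend only on $\alpha$ and $\delta$.*

*Proof.* Take the smallest even $\ell\ge\max(80/\delta,\alpha/c_0)$ in Theorem 4.11. ∎

## 5. Conclusion

For real column-wise orthogonal tensors, lifting removes the convergence hypothesis from the extraction theorem of [1]. For random factor directions satisfying (7), it also removes the hypothesis of unconstrained uniqueness. In that case the lifted sets meet in exactly one point for up to $c_0\ell JK$ terms, whatever their weights, and alternating projections reach this point linearly from every start.

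The levels required by the proof are large, so the guarantee is theoretical, and we report no numerical experiments. The complex case and the smallest sufficient level are not settled here.
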